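# On the Absence of First-Order Transitions in the Satisfiable Phase of Random *k*-SAT for *k* ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Li proved that for $k\ge5$ the average similarity degree between solutions of random $k$-SAT jumps at a critical density, where the second moment of the number of solutions is singular. Their average weights each instance by the square of its number of solutions. We prove that typical instances show neither phenomenon below the satisfiability threshold. For every $k\ge3$ and every density $r$ strictly between zero and that threshold, the similarity degree of two uniformly random solutions has a limiting distribution, which is continuous in $r$. The exponential growth rate of the number of solutions is continuously differentiable on the same interval. Moreover, random solutions asymptotically satisfy the Ghirlanda–Guerra identities and are ultrametric. The constraints are hard and the model is not perturbed. The results also hold for random CSPs of arity $k\ge3$, over any fixed domain, with one incompatible tuple per constraint.

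## 1. Introduction

As the ratio $r$ of clauses to variables grows, a random $k$-SAT formula passes abruptly from satisfiable to unsatisfiable. The existence of a limiting threshold was proved for large $k$ by Ding, Sly and Sun [7], and recently for all $k\ge3$ by Carenini [5]; see also [13]. Much less is known about how the set of solutions evolves before it disappears. Statistical physics predicts several transitions in its geometry, including a *condensation* transition after which a few clusters contain most solutions [11].

An early rigorous study is due to Xu and Li [21]. They measured the similarity of two solutions by the fraction of variables on which the two agree. For $k\ge5$ they showed that an average of this quantity jumps at a density $r_{cr}$, and that the second moment of the number of solutions is singular there. They read this as a sudden contraction of the solution space, and asked how it relates to the transition in solubility. Their average is a ratio of expectations, however, and may be dominated by rare instances. It does not decide whether a *typical* instance undergoes such a first-order transition.

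The strongest results on typical instances concern large $k$. He, Li and Yang [10] located the condensation threshold for all sufficiently large $k$. Below it they proved that the similarity degree concentrates, and they determined the growth rate of the number of solutions. They left open the behaviour at that threshold, and above it they obtained bounds on the similarity degree but not a limit law. For random regular NAE-SAT with large $k$, the condensed phase is described in [12, 20]. For general $k$, Abbe and Montanari [1] proved that the growth rate exists outside a countable set of densities, under an assumption on the probability of unsatisfiability. The Ghirlanda–Guerra identities [9] and ultrametricity [15] are used for $k$-SAT at positive temperature, after a perturbation of the model [17]. For the Gaussian mixed even $p$-spin models, Aronow and Lopatto [2] recently removed the perturbation.

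This paper rules out a first-order transition throughout the satisfiable phase, for every $k\ge3$. We use the case $q=1$ of Model GB in [21].

**The model.** Fix $k\ge3$ and $d\ge2$. There are $n$ variables with domain $\{1,\dots,d\}$. A random *clause* consists of $k$ distinct variables and one incompatible tuple of values for them, both chosen uniformly. The instance $\Phi(n,m)$ consists of $m$ independent clauses. The case $d=2$ is random $k$-SAT.

Let $N(\Phi)$ be the number of solutions of $\Phi$. We write *whp* for "with probability tending to one", and put
$$r_{sat}=\sup\{r:\ \Phi(n,\lfloor rn\rfloor)\text{ is soluble whp}\}.$$

**Definition 1.1** *Similarity degree*

The similarity degree of assignments $\sigma^1,\dots,\sigma^\ell$ is
$$s(\sigma^1,\dots,\sigma^\ell)=\frac1n\,\#\{v:\ \sigma^1_v=\dots=\sigma^\ell_v\}.$$
We abbreviate it to $s_{1\dots\ell}$, and write $s_{ij}=s(\sigma^i,\sigma^j)$.

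Given $\Phi$, let $\sigma^1,\sigma^2,\dots$ be independent uniform solutions, and let $\langle\cdot\rangle$ denote the average over them. Expressions involving $\langle\cdot\rangle$ are set to zero when $\Phi$ is insoluble. The average studied in [21] is $E[N^2\langle s_{12}\rangle]/E[N^2]$. The following one gives all instances equal weight.

**Definition 1.2** *Typical average similarity degree*
$$s_{typ}(n,m)=E\langle s_{12}\rangle .$$

In the three theorems below, $k\ge3$, $d\ge2$, $0<r<r_{sat}$, and $m=m(n)$ is any sequence with $m/n\to r$. None of the limits depends on the choice of this sequence.

**Theorem 1.1** *For every $\ell\ge1$, the similarity degree $s_{1\dots\ell}$ converges in distribution to a law $\zeta^{(\ell)}_r$. The map $r\mapsto\zeta_r^{(\ell)}$ is weakly continuous on $(0,r_{sat})$. In particular, $s_{typ}(n,m)$ converges to a continuous function of $r$.*

Write $\zeta_r=\zeta_r^{(2)}$. This one law determines the joint law of all pairwise similarity degrees.

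**Theorem 1.2** *The array $(s_{ij})_{i<j}$ converges in distribution. For $\ell\ge2$, every continuous function $\psi$ of $(s_{ij})_{i<j\le\ell}$ and every continuous $h$, its limit satisfies the Ghirlanda–Guerra identities*
$$\ell\,E[\psi\,h(s_{1,\ell+1})]=E[\psi]\,E[h(s_{12})]+\sum_{i=2}^{\ell}E[\psi\,h(s_{1i})].\tag{1.1}$$
*In the limit, $s_{12}\ge1/d$ and $s_{23}\ge\min(s_{12},s_{13})$ almost surely, and the array is that of the Ruelle probability cascade associated with $\zeta_r$. The instance average $\langle s_{12}\rangle$ converges in distribution, and its limiting variance is one third of the variance of $\zeta_r$.*

The singular point of the second moment has no typical counterpart either.

**Theorem 1.3** *The quantity $n^{-1}\ln N(\Phi(n,m))$ converges in probability to a constant $\varphi(r)$. The function $\varphi$ is continuously differentiable on $(0,r_{sat})$, and*
$$\varphi'(r)=-\frac1{d^k}\sum_{\ell\ge1}\frac1\ell\int s^k\,\zeta_r^{(\ell)}(ds).\tag{1.2}$$

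**Remark**: Let $d=2$ and let $k$ be large. By [10, Theorem 1.1], $\zeta_r$ is a point mass below the condensation threshold. By continuity it is a point mass at the threshold too. The same theorem of [10] shows that two-point correlations persist at almost every larger $r<r_{sat}$. At those densities $\zeta_r$ is not a point mass, so by Theorem 1.2 the average $\langle s_{12}\rangle$ fluctuates from instance to instance even in the limit.

The proofs rest on three observations.

1. Two phases with different local statistics cannot coexist. Otherwise they could be placed on two random halves of a larger instance, which a solution cannot tell apart.
2. A random instance contains many small pendant trees. The values that one solution takes on them determine the similarity degrees among several solutions.
3. Among $\delta n$ designated clauses, the cost of repairing a small violated fraction is small compared with $\delta n$, uniformly in $\delta$. This gives differentiability even though one hard clause can remove all solutions.

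Several tools are borrowed. Proposition 2.1 adapts Salez's version [19], for prescribed degrees, of the interpolation method [3, 8]. The route from differentiability of a free energy to the Ghirlanda–Guerra identities comes from generic Gaussian spin glasses [16], and Eq. (4.3) has the form of the identities of De Sanctis and Franz [6]. Section 3 builds on Carenini's comparison of short and full clauses [5] and on the deletion argument of OpenAI [14], as presented by Panchenko [18]. We extend that argument from solubility to counting, and restrict the deletions to a designated set of clauses.

The paper is organized as follows. Section 2 studies weighted counts in which clauses may be violated. Section 3 compares them with the number of solutions. Theorems 1.1 and 1.2 are proved in Section 4, and Theorem 1.3 in Section 5. Section 6 lists some remaining questions.

## 2. The weighted number of assignments

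Fix $0<\beta<\infty$. In this section an assignment $\sigma$ that violates $V(\sigma)$ clauses has weight $e^{-\beta V(\sigma)}$. We draw the $k$ variables of a clause with replacement, and its $k$ values independently. This changes $O(1)$ clauses in expectation, and so affects none of the limits in this section.

Let $\mu$ be a probability measure on assignments. Draw a clause whose variables are independent with laws $\nu_1,\dots,\nu_k$, and let $\theta(\sigma)$ indicate that $\sigma$ violates it. Expanding the logarithm gives
$$E\ln\mu(e^{-\beta\theta})=-\sum_{\ell\ge1}\frac{(1-e^{-\beta})^\ell}{\ell}\,\mu^{\otimes\ell}\Big(\prod_{j=1}^kQ_\ell(\nu_j)\Big),\tag{2.1}$$
where $Q_\ell(\nu)=d^{-1}\nu\{v:\sigma_v^1=\dots=\sigma_v^\ell\}\ge0$.

**Definition 2.1** *Block system*

A *block type* consists of a finite set of variables, a positive weight function on their assignments, and a number of *slots* at each variable. Given a finite list of types and a vector $x$ of nonnegative integers, take $x_\tau$ disjoint blocks of each type $\tau$. Order all slots uniformly at random and cut the order into consecutive $k$-tuples, discarding any remainder. Each $k$-tuple becomes a clause, with independent uniform values. Let $Z(x)$ be the sum over $\sigma$ of $e^{-\beta V(\sigma)}$ times the product of the block weights, and put $G(x)=E\ln Z(x)$.

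**Proposition 2.1** *There is a function $g$ on nonnegative real vectors such that, whenever $x^{(n)}/n\to x$, we have $n^{-1}\ln Z(x^{(n)})\to g(x)$ in probability and in mean. Moreover, $g(2x)=2g(x)$ and $g(x+y)\ge g(x)+g(y)$.*

**Proof.** Transposing two slots, or changing the values of one clause, changes $\ln Z$ by at most $2\beta$. Hence $\ln Z$ is concentrated by Azuma's inequality. A uniform order on one more slot is obtained by appending that slot and transposing it with a uniform position. This alters at most two clauses, so $G$ is Lipschitz.

Suppose that integer vectors $x,y$ have $h_1,h_2$ slots. Put $h=h_1+h_2$ and $t_i=h_i/h$. We claim that if $t_1,t_2$ are bounded away from zero, then
$$G(x+y)\ge G(x)+G(y)-O(h^{2/3}).\tag{2.2}$$

Shuffle the two sets of slots separately into two decks. A clause of *pattern* $\pi\in\{1,2\}^k$ takes its $j$th slot from the top of deck $\pi_j$. Consider a list of patterns for which the decks suffice. The expected logarithm of the resulting weighted count depends only on the vector $a$ of pattern counts; call it $F(a)$. This function is $\beta$-Lipschitz in the $\ell^1$ norm, and we extend it to all $a$ with the same constant.

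We have $G(x)+G(y)=F(a^{pure})$, where $a^{pure}$ has $\lfloor h_i/k\rfloor$ patterns $(i,\dots,i)$ for $i=1,2$. Also $G(x+y)=EF(a^{mix})$, where $a^{mix}$ counts the patterns in a uniform arrangement of $h_1$ ones and $h_2$ twos.

Let a *pure* random pattern equal $(i,\dots,i)$ with probability $t_i$. Let a *mixed* one have independent entries with law $(t_1,t_2)$. Put $m_0=\lfloor(h-h^{2/3})/k\rfloor$. All the pattern counts have variance $O(h)$. Thus $a^{pure}$ and $a^{mix}$ are within expected distance $O(h^{2/3})$ of the counts of $m_0$ independent pure and mixed patterns, respectively.

Now replace the $m_0$ pure patterns by mixed ones, one at a time. At each step the other patterns use on average at most $h_i-t_ih^{2/3}$ slots of deck $i$. By Chebyshev's inequality they leave at least $t_ih^{2/3}/2$ slots in each deck $i$, except with probability $O(h^{-1/3})$.

Condition on the clauses formed by these other patterns. Let $\nu_i$ be the law of the variable of a uniform remaining slot in deck $i$. Drawing the last $k$ slots with replacement causes an error $O(h^{-2/3})$. By convexity,
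$$\big(t_1Q_\ell(\nu_1)+t_2Q_\ell(\nu_2)\big)^k\le t_1Q_\ell(\nu_1)^k+t_2Q_\ell(\nu_2)^k .$$
So by Eq. (2.1) each replacement lowers $EF$ by at most $O(h^{-1/3})$. Summing proves (2.2).

A theorem of de Bruijn and Erdős [4] implies that $b_n/n$ converges if $b_n=O(n)$ and $b_{n+n'}\ge b_n+b_{n'}-O((n+n')^{2/3})$ for $n/2\le n'\le2n$. Apply it to $b_n=G(\lfloor nx\rfloor)$ to define $g$. Homogeneity is immediate, and superadditivity follows from (2.2). A vector with no slots contributes exactly additively and needs no argument. ∎

We now view $\Phi(n,m)$, with $m/n\to r>0$, as a block system. Fix $0<\kappa<1$ with $k(k-1)\kappa r<1$. Colour each clause red with probability $\kappa$, independently, and blue otherwise. The *blocks* are the connected components of the red formula, including isolated variables. Each variable receives one slot for each of its occurrences in a blue clause. Given the blocks and slots, the blue clauses are distributed as in Definition 2.1.

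The *shape* of a block is its isomorphism class, including the slot numbers. The red hypergraph is subcritical, so the standard branching process approximation gives two facts.

- The number of blocks of shape $\tau$, divided by $n$, converges in probability to a constant $x_\tau$ depending only on $r$ and $\kappa$.
- For every $\eta>0$ there is a finite list of shapes such that whp the other blocks contain at most $\eta n$ variables, red clauses and slots.

Let $f(B,\sigma_B)\in[0,1]$ be an isomorphism-invariant function of a block and an assignment to it. Put
$$Y(\sigma)=\sum_Bf(B,\sigma_B),\qquad Z_\beta(\varepsilon)=\sum_\sigma e^{-\beta V(\sigma)+\varepsilon Y(\sigma)},$$
where $V$ counts violated clauses of both colours.

**Proposition 2.2** *The quantity $n^{-1}\ln Z_\beta(\varepsilon)$ converges in probability to a constant $p_\beta(\varepsilon)$, which is the same for all sequences with $m/n\to r$. Moreover,*
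$$p_\beta(\varepsilon)+p_\beta(-\varepsilon)\le2p_\beta(0)+\varepsilon^2/2.\tag{2.3}$$

**Proof.** Give each block the weight of its red clauses times $e^{\varepsilon f}$. Take a finite list of shapes as above, and let $x^\varepsilon$ be the vector $(x_\tau)$ for the resulting types. Delete the other blocks, removing their slots one at a time as in the last proof. This changes the logarithm by at most $(\ln d+|\varepsilon|+3\beta)\eta n$. Hence $p_\beta(\varepsilon)$ exists, and it is the limit of $g(x^\varepsilon)$ as the list grows.

Next take the system $2\lfloor nx^0\rfloor$, and divide its blocks into at most $n$ pairs of equal shape. In each pair, a fair coin decides which block receives the factor $e^{\varepsilon f}$ and which receives $e^{-\varepsilon f}$. Up to relabelling, the result is the system $\lfloor nx^\varepsilon\rfloor+\lfloor nx^{-\varepsilon}\rfloor$. For fixed $\sigma$, the product of these factors has mean at most $(\cosh\varepsilon)^n\le e^{n\varepsilon^2/2}$ over the coins. By Proposition 2.1 and Jensen's inequality,
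$$g(x^\varepsilon)+g(x^{-\varepsilon})\le g(x^\varepsilon+x^{-\varepsilon})\le2g(x^0)+\varepsilon^2/2 .$$
Letting the list grow proves (2.3). ∎

Write $Z_\beta=Z_\beta(0)$ and $\varphi_\beta(r)=p_\beta(0)$, and define
$$\varphi(r)=\inf_\beta\varphi_\beta(r).$$
A soluble instance has $Z_\beta\ge1$, so $0\le\varphi\le\ln d$ on $(0,r_{sat})$.

**Proposition 2.3** *On $(0,r_{sat})$, $\varphi$ is a concave function of $r^{-1/(k-1)}$. In particular it is continuous, and its one-sided derivatives are finite and satisfy $\varphi'(r+)\le\varphi'(r-)$.*

**Proof.** Let $r^{-1/(k-1)}$ be the mean of $r_1^{-1/(k-1)}$ and $r_2^{-1/(k-1)}$. For $Q,Q'\ge0$, Hölder's inequality gives
$$r\Big(\frac{Q+Q'}2\Big)^k\le\frac{r_1Q^k+r_2Q'^k}2 .\tag{2.4}$$
Split the variables into two halves. For $0\le t\le1$, take $\mathrm{Poi}(trn)$ clauses on all variables and $\mathrm{Poi}((1-t)r_in/2)$ clauses on half $i$. By (2.1) and (2.4), the derivative of $E\ln Z_\beta$ in $t$ is nonnegative. Hence $2\varphi_\beta(r)\ge\varphi_\beta(r_1)+\varphi_\beta(r_2)$. Since $\varphi_\beta$ is $\beta$-Lipschitz in $r$, it is concave in $r^{-1/(k-1)}$. An infimum of concave functions is concave. ∎

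## 3. The cost of repairing violated clauses

From now on clauses have distinct variables. In this section each clause is either *optional* or *compulsory*. Let $N_j(\Psi)$ count the assignments that satisfy all compulsory clauses of $\Psi$ and violate at most $j$ optional ones. Thus $N_0=N$.

We first compare clauses of length $k-1$ with clauses of length $k$. In the next proposition all added clauses are of one kind, either all optional or all compulsory.

**Proposition 3.1** *Given $\Lambda>0$, there is $C$ such that the following holds for large $n$. Let $\Psi$ be a formula on $n-1$ variables, and let $j\ge0$, $K>0$ and $1/n\le\alpha\le1/2$. Let $F$ consist of $1+\mathrm{Poi}(\Lambda)$ random clauses of length $k-1$, and suppose that*
$$P\big(N_j(\Psi+F)<K\big)\ge\alpha .$$
*If $H$ consists of at least $C\alpha^{-3/2}\ln(1/\alpha)$ random clauses of length $k$, then*
$$P\big(N_j(\Psi+H)\ge K\ln(6/\alpha)\big)\le2\alpha^2 .$$

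**Proof.** Put $n'=n-1$. Say that a formula *kills* a set $S$ of assignments if no member of $S$ is counted by $N_j$. Consider a formula that does not kill $S$, and let $S'$ be the set of counted members. One further compulsory clause kills $S$ exactly when all of $S'$ violates it. For an optional clause, each member of $S'$ must in addition already violate $j$ optional clauses.

Hence a random clause of length $i$ kills $S$ with probability
$$P_i=d^{-i}\binom bi\Big/\binom{n'}i .$$
Here $b$ is the number of variables that are constant on $S'$, or $b=0$ if the additional condition fails. We have $P_{k-1}\le1/2$ and $P_k=zP_{k-1}$, where $z=(b-k+1)_+/(d(n'-k+1))$.

Let $u$ be a positive integer. If $uz\ge2$, then $u$ clauses of length $k$ kill $S$ with probability at least
$$1-(1-P_k)^u\ge\frac{uP_k}{1+uP_k}\ge P_{k-1}.$$
If $uz<2$, then $P_{k-1}\le(2/u+k/n')^2$, because $k\ge3$.

Replace the clauses of $F$, one at a time, by $u$ clauses of length $k$ each, conditioning on all other clauses at each step. Call the resulting batch $H_0$. For every $S$,
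$$P(\Psi+H_0\text{ kills }S)\ge P(\Psi+F\text{ kills }S)-(1+\Lambda)(2/u+k/n')^2 .$$
Choose $u=O(\alpha^{-1/2})$ so that the last term is at most $\alpha/30$. Now let $S$ contain each assignment independently with probability $1-e^{-1/K}$. Averaging over $S$ gives
$$Ee^{-N_j(\Psi+H_0)/K}\ge Ee^{-N_j(\Psi+F)/K}-\frac\alpha{30}\ge\frac\alpha e-\frac\alpha{30}\ge\frac\alpha3 .$$
It follows that $N_j(\Psi+H_0)<K\ln(6/\alpha)$ with probability at least $\alpha/6$.

Take $I=\lceil12\alpha^{-1}\ln(1/\alpha)\rceil$ independent batches. The probability that none has this property is at most $\alpha^2$. The probability that they contain more than $(2\Lambda+2)uI$ clauses in all is at most $e^{-I}\le\alpha^2$. Since adding clauses cannot increase $N_j$, the proposition follows. ∎

Let random clauses now arrive in a Poisson process of rate one, each being optional with probability $\rho$. Let $\Phi_t$ be the formula at time $t$. The factor $\rho$ in the following bound will be essential in Section 5.

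**Proposition 3.2** *Given $R>0$, there is $C=C(k,d,R)$ with the following property. Let $0<\delta<r\le R$, $0<\varepsilon<1$, $\rho\in(0,1/2]\cup\{1\}$ and $x\in\mathbb R$. For large $n$,*
$$P\Big(N_{\lfloor\varepsilon\rho n\rfloor}(\Phi_{rn})\ge e^{xn}\ \text{ and }\ N(\Phi_{(r-\delta)n})<e^{(x-\delta)n}\Big)\le\frac{C\rho\,\varepsilon^{1/6}}{\delta}.\tag{3.1}$$

**Proof.** Put $M=rn$ and $K(t)=e^{xn+t-M}$, and define
$$T_j=\min\big(M,\ \inf\{t\ge0:\ N_j(\Phi_t)<K(t)\}\big).$$
For a variable $y$, let $\Phi^y_t$ be the formula on the other $n-1$ variables formed by the clauses that avoid $y$. Define $T_j^y$ from $\Phi_t^y$ in the same way. Fix $j$ and put $\Delta_y=(T_j^y-T_j)_+$. In each optional clause $i$ that arrives by time $M$, choose a uniform variable $y(i)$.

**Step 1.** We show that, uniformly in $j$ and $x$,
$$E\sum_i\Delta_{y(i)}^{6/5}\le C\rho n.\tag{3.2}$$
By the Mecke formula for Poisson processes, the left side equals $\rho M\,E\Delta_y^{6/5}$, where one independent optional clause containing $y$ has been added to the process. We work with this enlarged process.

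Call a clause *heavy* if it is compulsory; when $\rho=1$, call every clause heavy. Let $F$ be as in Proposition 3.1, with $\Lambda=kR$ and heavy clauses. Put
$$U(t)=P\big(N_j(\Phi_t^y+F)<K(t)\ \big|\ \Phi^y_t\big).$$
This is nondecreasing in $t$. For $1/n\le\alpha\le1/2$, let $t_0=\inf\{t\ge0:U(t)\ge\alpha\}$.

Suppose that $T_j<t:=\min(t_0,M)-1$. Then $N_j(\Phi_t)<K(t)$. For each value $a$, take the clauses of $\Phi_t$ whose incompatible tuple has value $a$ at $y$, and drop $y$ from them to obtain $F_a$. Then
$$N_j(\Phi_t)=\sum_{a=1}^dN_j(\Phi^y_t+F_a),$$
so each summand is less than $K(t)$. Given the process $\Phi^y$, which determines $t$, the families $F_a$ can be enlarged to independent copies of $F$. Making their clauses heavy only lowers the counts. Since $U(t)<\alpha$, we obtain
$$P\big(T_j<\min(t_0,M)-1\big)\le\alpha^d\le\alpha^2 .$$

On the other hand, $t_0+1$ is a stopping time for $\Phi^y$, and $U(t_0+1)\ge\alpha$. Heavy clauses that avoid $y$ arrive at rate at least $1/4$. Take $t_1=C\alpha^{-3/2}\ln(1/\alpha)$ with $C$ large. Except with probability $\alpha^2$, enough of them for Proposition 3.1 arrive in the next $t_1$ units of time. So, except with probability $3\alpha^2$,
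$$N_j(\Phi^y_{t_0+1+t_1})<K(t_0+1)\ln(6/\alpha)\le K(t_0+1+t_1).$$
In that case $T_j^y\le\min(t_0,M)+1+t_1$.

Together these bounds give $P(\Delta_y>C\alpha^{-8/5})\le4\alpha^2$. As $\Delta_y\le Rn$, it follows that $P(\Delta_y>z)\le Cz^{-5/4}$ for all $z>0$. This proves (3.2).

**Step 2.** We bound $T_{j+1}-T_j$. Let $m_{opt}$ be the number of optional clauses at time $M$, and put
$$\lambda_j=\ln\Big(2+\frac{4d\,m_{opt}}{j+1}\Big).$$
Suppose that $T_j+\lambda_j<t<T_{j+1}$. Then $N_{j+1}(\Phi_t)\ge K(t)$ and $N_j(\Phi_t)<K(t)/2$. So the set $\mathcal A$ of assignments counted by $N_{j+1}(\Phi_t)$ but not by $N_j(\Phi_t)$ has at least $K(t)/2$ members.

Let $\mathcal A_i$ consist of the members that violate the optional clause $i$. We have $\sum_i|\mathcal A_i|=(j+1)|\mathcal A|$ and $|\mathcal A_i|\le|\mathcal A|$. Hence at least $(j+1)/2$ clauses satisfy $|\mathcal A_i|\ge(j+1)|\mathcal A|/(2m_{opt})$. For each of them,
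$$N_j(\Phi_t^{y(i)})\ge|\mathcal A_i|/d\ge K(t-\lambda_j),$$
and so $T_j^{y(i)}\ge t-\lambda_j$. Letting $t$ increase to $T_{j+1}$ gives
$$\frac{j+1}2\,(T_{j+1}-T_j-\lambda_j)_+^{6/5}\le\sum_i\Delta_{y(i)}^{6/5}.$$
By (3.2) and Jensen's inequality, for $j+1\le\rho n$ we have
$$E(T_{j+1}-T_j)\le C\Big(\frac{\rho n}{j+1}\Big)^{5/6}.$$

Summing over $j<J=\lfloor\varepsilon\rho n\rfloor$ yields $E(T_J-T_0)\le C\rho n\varepsilon^{1/6}$. On the event in (3.1) we have $T_J=M$ and $T_0\le M-\delta n$. Markov's inequality completes the proof. ∎

**Proposition 3.3** *If $m/n\to r\in(0,r_{sat})$, then $n^{-1}\ln N(\Phi(n,m))\to\varphi(r)$ in probability.*

**Proof.** The upper bound follows from $N\le Z_\beta$.

For the lower bound, take $\rho=1$ and $0<\delta<1$ with $r'=r+2\delta<r_{sat}$. Put $x=\varphi(r')-\delta>-1$. Given $\varepsilon$, choose $\beta=(2+\ln d)/\varepsilon$. Then
$$Z_\beta\le N_{\lfloor\varepsilon n\rfloor}+e^{-2n}.$$
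Since $\varphi_\beta(r')>x$, whp $N_{\lfloor\varepsilon n\rfloor}(\Phi_{r'n})\ge e^{xn}$. As $\varepsilon$ is arbitrary, Proposition 3.2 shows that whp $N(\Phi_{(r+\delta)n})\ge e^{(x-\delta)n}$. This formula whp has at least $m$ clauses, and its first $m$ clauses form a copy of $\Phi(n,m)$. Let $\delta\to0$ and use the continuity of $\varphi$. ∎

## 4. Proofs of the theorems on similarity degree

For use in Section 5, we work with slightly more general measures.

**Definition 4.1** *Admissible sequence*

Fix $0<\beta_0<\infty$. Take $\Phi(n,m)$ and $m'$ further independent *extra* clauses. Give each solution of $\Phi(n,m)$ probability proportional to $e^{-\beta_0V'(\sigma)}$, where $V'$ counts violated extra clauses. A sequence of such systems is *admissible at $r$* if $m/n\to r\in(0,r_{sat})$ and $m'/n\to0$.

From now on $\langle\cdot\rangle$ refers to independent samples from this measure. Uniform solutions are the case $m'=0$.

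The *neighbourhood of radius $R$* of a variable $v$ consists of the clauses of $\Phi(n,m)$ that contain a variable at distance less than $R$ from $v$. The next proposition says that a random solution has a deterministic local limit.

**Proposition 4.1** *Let $h(v,\sigma)$ be a bounded, isomorphism-invariant function of the rooted neighbourhood of radius $R$ of $v$ and the values of $\sigma$ on it. Along any sequence admissible at $r$, the average $n^{-1}\sum_vh(v,\sigma^1)$ converges in probability to a constant depending only on $r$ and $h$.*

**Proof.** Colour the clauses as in Section 2, and consider first a block statistic $Y$. For $\varepsilon>0$ put
$$a_\pm=\lim_{\beta\to\infty}p_\beta(\pm\varepsilon)-\varphi(r).$$
These monotone limits lie in $[-\varepsilon,\varepsilon]$, and (2.3) gives $a_++a_-\le\varepsilon^2/2$. For every $\beta$,
$$\langle e^{\pm\varepsilon Y}\rangle\le e^{\beta_0m'}Z_\beta(\pm\varepsilon)/N .$$
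By Propositions 2.2 and 3.3, for every $\eta>0$ we therefore have $\langle e^{\pm\varepsilon Y}\rangle\le e^{(a_\pm+\eta)n}$ whp. By Markov's inequality, the distance from $Y(\sigma^1)/n$ to the interval $[-a_-/\varepsilon,\ a_+/\varepsilon]$ tends to zero in probability. This interval is deterministic, does not depend on the admissible sequence, and has length at most $\varepsilon/2$. Since $\varepsilon$ is arbitrary, $Y(\sigma^1)/n$ converges in probability to a constant that does not depend on the sequence.

Neighbourhood sizes are tight, so it suffices to treat the indicator $h$ of one neighbourhood with one assignment. Suppose that this neighbourhood has $e$ clauses. Let $X=\sum_vh(v,\sigma^1)$, and let $X_{red}$ count only those $v$ whose neighbourhood is entirely red.

Whether $v$ contributes to $X_{red}$ is determined by its block, including the slot numbers, and the values on that block. So $X_{red}$ is a sum over blocks, each term being at most the size of the block. Truncating at a large block size and applying the first paragraph shows that $X_{red}/n$ converges to a constant.

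The colouring is independent of the instance and of $\sigma^1$. Given these, $X_{red}$ has mean $\kappa^eX$. Its variance is at most the number of ordered pairs of variables within distance $2R$, which has expectation $O(n)$. Hence $X/n$ converges too. ∎

To pass from one solution to several, we use the following trees. A *leaf clause at $z$* contains $z$ and $k-1$ variables that occur nowhere else.

**Definition 4.2** *Star*

Let $p,L,L'\ge1$. The star $\Gamma$ has a centre $y$, with $L$ leaf clauses at $y$ and $p$ *arms*. The $j$th arm is a clause containing $y$, a *terminal* $v_j$ and $k-2$ new variables, one of which carries $L'$ leaf clauses. Every clause has incompatible tuple $(1,\dots,1)$. All variables other than the terminals are *inner*.

Put
$$\lambda=1-d^{1-k},\qquad\varepsilon=\frac{\lambda^L}{d-1},\qquad c=\frac{d^{3-k}\lambda^{L'}}{\lambda^{L'}+d-1}.$$
A leaf clause at $z$ multiplies the relative weight of $z=1$ by $\lambda$. An arm multiplies the relative weight of $\sigma_y=\sigma_{v_j}=1$ by $1-c$. So, given the values of the terminals, the number of satisfying assignments to the inner variables is a constant times
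$$W=1+\varepsilon w,\qquad w(\sigma)=\prod_{j=1}^p\big(1-c\,\mathbf 1\{\sigma_{v_j}=b_j\}\big),\tag{4.1}$$
with $b_1=\dots=b_p=1$. A fraction $\varepsilon w/W$ of them give the centre the value 1.

From now on, let the variables $v_j$ and the values $b_j$ in (4.1) be independent and uniform, and include them in $E$. Write $w_i=w(\sigma^i)$ and $W_i=W(\sigma^i)$. For fixed assignments, averaging over the $v_j$ and $b_j$ gives
$$E_{v,b}[w_1\cdots w_\ell]=P_\ell(c)^p,\qquad P_\ell(c)=\frac1{dn}\sum_{v,b}\prod_{i=1}^\ell\big(1-c\,\mathbf 1\{\sigma^i_v=b\}\big).\tag{4.2}$$

**Proposition 4.2** *There is a constant $\xi$, depending only on $r$ and $\Gamma$, with the following property. For every $\ell\ge1$ and every continuous function $\psi$ of $(s_{ij})_{i<j\le\ell}$, along any sequence admissible at $r$,*
$$E\,\frac{\big\langle\psi\cdot(w_1/W_1-\xi)\,W_1\cdots W_\ell\big\rangle}{\langle W\rangle^\ell}\longrightarrow0 .\tag{4.3}$$

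**Proof.** Let $\Gamma$ have $u$ inner variables and $e$ clauses. Consider the larger system with $n+u$ variables, $m+e$ clauses and $m'$ extra clauses. It is also admissible at $r$.

A *copy* of $\Gamma$ is a pair of injective maps, from its variables to variables and from its clauses to indices of non-extra clauses. We require that the maps carry each clause of $\Gamma$ to the indexed clause. We also require that the images of inner variables occur in no other clause, extra or not. Let $X$ be the number of copies, and let $X_1(\sigma)$ count those whose centre has value 1.

Each variable is inner in a bounded number of copies, so ignoring the extra clauses changes both counts by $O(m')=o(n)$. When they are ignored, the copies with a given centre are determined by its neighbourhood of radius 3. By Proposition 4.1, $X/n$ and $X_1(\sigma^1)/n$ converge to constants. The first constant is positive because $\Gamma$ is a tree. Define $\xi$ so that the ratio of the second to the first is $\varepsilon\xi$. Both counts are $O(n)$, so in the larger system
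$$E\big\langle\psi\cdot(X_1(\sigma^1)-\varepsilon\xi X)\big\rangle=o(n).$$

By symmetry all pairs of injective maps contribute equally to the left side. Fix one pair, and divide by $EX$, which is of order $n$. We get
$$E\Big[\big\langle\psi\cdot(\mathbf 1\{\sigma^1_y=1\}-\varepsilon\xi)\big\rangle\ \Big|\ \text{the pair is a copy}\Big]\to0 .$$
Under this conditioning, the other $m$ clauses and the $m'$ extra clauses are independent and uniform on the $n$ variables that are not inner. They form the original system, and attaching $\Gamma$ does not affect its solubility.

Omitting the inner variables changes each $s_{ij}$ by $O(1/n)$. Summing them out reweights each sample by $W/\langle W\rangle$ and replaces the indicator by $\varepsilon w_1/W_1$. This gives (4.3) for fixed distinct terminals and $b_j=1$.

Finally, permuting the variables, or the values of any one variable, preserves the law of the system and all similarity degrees. So the terminals and the $b_j$ may be taken uniform. Independent terminals are distinct whp. ∎

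**Proposition 4.3** *For all $\ell,p\ge1$, along any sequence admissible at $r$, the moment $E\langle s_{1\dots\ell}^p\rangle$ converges to a limit depending only on $r$, $\ell$ and $p$.*

**Proof.** With one sample and $\psi=1$, Eq. (4.3) reads
$$E\frac{\langle w\rangle}{1+\varepsilon\langle w\rangle}\to\xi.\tag{4.4}$$
Fix $p$ and $L'$, and let $L$ vary. Then $w$ is unchanged, while $\varepsilon$ runs through a sequence tending to zero.

For any subsequential limit law $\pi$ of $\langle w\rangle\in[0,1]$, the function $\varepsilon\mapsto\int t(1+\varepsilon t)^{-1}\pi(dt)$ is analytic in $|\varepsilon|<1$. By (4.4) its values along that sequence depend only on $r$. So its Taylor coefficients, which are the moments of $\pi$ up to sign, also depend only on $r$. Hence
$$E\langle w\rangle^\ell=E\langle P_\ell(c)^p\rangle$$
converges for each $\ell$.

The right side is a polynomial in $c$ of degree at most $\ell p$. As $L'$ varies, it converges at infinitely many values of $c$, so all its coefficients converge. The coefficient of $c^{\ell p}$ is $(-1)^{\ell p}d^{-p}E\langle s_{1\dots\ell}^p\rangle$. ∎

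**Proof of Theorem 1.1.** Since $0\le s_{1\dots\ell}\le1$, Proposition 4.3 gives convergence in distribution to a law $\zeta_r^{(\ell)}$.

Let $r_i\to r$ in $(0,r_{sat})$. Choose $n_1<n_2<\cdots$ so that the law of $s_{1\dots\ell}$ for $\Phi(n_i,\lfloor r_in_i\rfloor)$ is within Lévy distance $1/i$ of $\zeta^{(\ell)}_{r_i}$. These instances are part of a sequence with $m/n\to r$, so their laws converge to $\zeta_r^{(\ell)}$. Hence $\zeta^{(\ell)}_{r_i}\to\zeta^{(\ell)}_r$. ∎

**Proof of Theorem 1.2.** Fix $p$ and $L'$. By (4.2),
$$E_{v,b}[w_i]=\bar w:=(1-c/d)^p,\qquad E_{v,b}[w_1w_i]=h_p(s_{1i}),$$
where $h_p(s)=(1-2c/d+c^2s/d)^p$. We expand (4.3) in $\varepsilon$. With $O(\varepsilon^2)$ terms uniform in $n$,
$$\frac{W_1\cdots W_\ell}{\langle W\rangle^\ell}=1+\varepsilon\Big(\sum_{i=1}^\ell w_i-\ell\langle w\rangle\Big)+O(\varepsilon^2),$$
and, by (4.4),
$$\frac{w_1}{W_1}-\xi=(w_1-\bar w)-\varepsilon\big(w_1^2-E\langle h_p(s_{12})\rangle\big)+O(\varepsilon^2)+o(1).$$
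Multiply these and average. The term of order zero vanishes. In the term of order $\varepsilon$, the two occurrences of $w_1^2$ cancel and the terms containing $\bar w$ average to zero. What remains is
$$\varepsilon\Big(\sum_{i=2}^\ell E\langle\psi\,h_p(s_{1i})\rangle-\ell\,E\langle\psi\,h_p(s_{1,\ell+1})\rangle+E\langle\psi\rangle\,E\langle h_p(s_{12})\rangle\Big)=O(\varepsilon^2)+o(1).$$
Divide by $\varepsilon$, let $n\to\infty$, and then let $L\to\infty$. The functions $h_p$ and the constants span all polynomials. So every subsequential limit of the array satisfies (1.1).

We now use the following known result; see [15] and [16, Chapter 2]. Let $(R_{ij})$ be a random symmetric nonnegative definite array with entries in $[-1,1]$, whose law is invariant under finite permutations of the indices. Suppose that its off-diagonal entries satisfy (1.1). Then $R_{12}\ge0$ and $R_{23}\ge\min(R_{12},R_{13})$ almost surely. Moreover, the law of the off-diagonal array is determined by that of $R_{12}$, and is that of the corresponding Ruelle cascade.

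This applies to $R_{ij}=s_{ij}-1/d$, which for finite $n$ is the Gram matrix of the vectors $n^{-1/2}(\mathbf 1\{\sigma^i_v=b\}-1/d)_{v,b}$. By Theorem 1.1 all subsequential limits have the same law of $R_{12}$. They therefore coincide.

The moments of $\langle s_{12}\rangle$ are $E\langle s_{12}s_{34}\cdots\rangle$, so they converge. Let $M_1,M_2$ be the first two moments of $\zeta_r$. In the limit, (1.1) gives
$$E[s_{12}s_{13}]=\frac{M_1^2+M_2}2,\qquad E[s_{12}s_{34}]=\frac{M_1^2+2E[s_{12}s_{13}]}3=\frac{2M_1^2+M_2}3 .$$
Hence the variance of $\langle s_{12}\rangle$ tends to $(M_2-M_1^2)/3$. ∎

## 5. The growth rate of the number of solutions

Put
$$a_\ell(r)=d^{-k}\int s^k\,\zeta_r^{(\ell)}(ds),\qquad A_\beta(r)=\sum_{\ell\ge1}\frac{(1-e^{-\beta})^\ell}{\ell}\,a_\ell(r),\qquad A(r)=\sum_{\ell\ge1}\frac{a_\ell(r)}\ell .$$
Each $A_\beta$ is continuous by Theorem 1.1, and $A_\beta$ increases to $A$ as $\beta\to\infty$.

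Let $\theta$ be the violation indicator of a new random clause. Then $E\langle\theta\rangle^\ell=d^{-k}E\langle s_{1\dots\ell}^k\rangle+O(1/n)$. So by Proposition 4.3, along any sequence admissible at $r$,
$$-E\ln\langle e^{-\beta\theta}\rangle\to A_\beta(r).\tag{5.1}$$

**Proposition 5.1** *For $0<r<r_{sat}$ we have $\varphi'(r-)\le-A(r)$. In particular, $A(r)$ is finite.*

**Proof.** Let $\mathcal L(m)=E\ln\max(1,N(\Phi(n,m)))$. This is nonincreasing in $m$, and $\mathcal L(\lfloor tn\rfloor)/n\to\varphi(t)$ for $0<t<r_{sat}$ by Proposition 3.3.

When $N\ge e^\beta$, a new clause lowers $\ln\max(1,N)$ by at least
$$\min\big(\beta,\,-\ln\langle1-\theta\rangle\big)\ge-\ln\langle e^{-\beta\theta}\rangle .$$
So (5.1) gives
$$\liminf_{n\to\infty}\big(\mathcal L(\lfloor tn\rfloor)-\mathcal L(\lfloor tn\rfloor+1)\big)\ge A_\beta(t).$$
By Fatou's lemma, $\varphi(r-\delta)-\varphi(r)\ge\int_{r-\delta}^rA_\beta(t)\,dt$. Divide by $\delta$, let $\delta\to0$, and then let $\beta\to\infty$. Finiteness follows from Proposition 2.3. ∎

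The opposite bound must exclude a contribution from rare clauses that remove almost all solutions, which (5.1) does not detect.

**Proposition 5.2** *For $0<r<r_{sat}$ we have $\varphi'(r+)\ge-A(r)$.*

**Proof.** Write $A=A(r)$, fix $0<\eta<1$, and put $\gamma=\eta/(A+2\eta)$. Let $C$ be the constant of Proposition 3.2 for $R=2r$. Choose first $0<\varepsilon<1$ and then $\beta$ so that
$$\frac{C\varepsilon^{1/6}}{r\eta}\le\frac\gamma2,\qquad\frac{\beta\varepsilon}{2r}\ge A+3\eta+1.\tag{5.2}$$

Take $\beta_0=\beta$ in Definition 4.1. There is $\delta_0>0$ such that, for large $n$,
$$-E\ln\langle e^{-\beta\theta}\rangle\le A+\eta\quad\text{whenever }|m/n-r|\le\delta_0\text{ and }m'\le\delta_0n.\tag{5.3}$$
Otherwise some sequence admissible at $r$ would contradict (5.1).

Let $0<\delta<\min(\delta_0,r,r_{sat}-r)$, and put $r'=r+\delta$ and $\rho=\delta/r'\le1/2$. The formula $\Phi_{r'n}$ has $\mathrm{Poi}(rn)$ compulsory clauses and, independently, $\mathrm{Poi}(\delta n)$ optional ones. Let $N^*$ be the number of solutions of the compulsory clauses. Let $Z^*$ be the sum of $e^{-\beta V'(\sigma)}$ over these solutions, where $V'$ counts violated optional clauses.

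Whp the compulsory clauses are soluble and the two clause counts lie in the range of (5.3). Add the optional clauses one at a time, as extra clauses. By (5.3), the nonnegative variable $\ln(N^*/Z^*)$, restricted to this event, has expectation at most $(A+\eta)\delta n$. By Markov's inequality, with probability at least $\gamma-o(1)$,
$$\ln(N^*/Z^*)\le(A+2\eta)\delta n .$$
Put $x=\varphi(r)-(A+3\eta)\delta$. By Proposition 3.3, with probability at least $\gamma-o(1)$ we have both
$$Z^*\ge2e^{xn}\qquad\text{and}\qquad N^*\le e^{(\varphi(r)+\delta)n}.$$

Splitting $Z^*$ according to the number of violated optional clauses gives
$$Z^*\le N_{\lfloor\varepsilon\rho n\rfloor}(\Phi_{r'n})+N^*e^{-\beta\varepsilon\rho n}.$$
On the event just described, the last term is at most $e^{xn}$, by (5.2) and $\rho\ge\delta/(2r)$. Hence $N_{\lfloor\varepsilon\rho n\rfloor}(\Phi_{r'n})\ge e^{xn}$ with probability at least $\gamma-o(1)$.

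Apply Proposition 3.2 at density $r'$, with $\eta\delta$ in place of $\delta$. By (5.2), the right side of (3.1) is at most $\gamma/2$, however small $\delta$ is. So with probability at least $\gamma/2-o(1)$,
$$N(\Phi_{(r'-\eta\delta)n})\ge e^{(x-\eta\delta)n}.$$
Proposition 3.3 now forces
$$\varphi\big(r+(1-\eta)\delta\big)\ge\varphi(r)-(A+4\eta)\delta .$$
Letting $\delta\to0$ gives $\varphi'(r+)\ge-(A+4\eta)/(1-\eta)$. Finally let $\eta\to0$. ∎

**Proof of Theorem 1.3.** Convergence is Proposition 3.3. By Propositions 2.3, 5.1 and 5.2,
$$-A(r)\le\varphi'(r+)\le\varphi'(r-)\le-A(r).$$
So $\varphi$ is differentiable and (1.2) holds. A differentiable concave function has a continuous derivative, so Proposition 2.3 shows that $\varphi'$ is continuous. ∎

## 6. Conclusions and future work

Xu and Li asked how a jump in similarity degree relates to the transition in solubility. For typical instances with $k\ge3$ and one incompatible tuple per constraint, no such jump occurs at any density in $(0,r_{sat})$, and the growth rate of the number of solutions has no corner there. Whenever their critical density lies in this interval, as their numerical values for 6-SAT indicate, the jump is caused by the weight $N^2$ in their average. Transitions such as condensation do occur, but the distribution of the similarity degree passes through them continuously.

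Three questions remain. First, we have not computed $\zeta_r$, nor shown that its mean increases with $r$. Second, our theorems do not describe the limit as $r$ increases to $r_{sat}$, where one expects a single cluster to take over. Third, they do not cover Model GB with $q\ge2$ incompatible tuples, because the product form in Eq. (2.1) is then lost. It would be interesting to know whether a first-order transition can occur in typical instances of that model.
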